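# The Collective Input of Adaptive Consensus Protocols on Strongly Connected Graphs: From the 4/3-Mean to the Geometric Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which input a leaderless adaptive network follows when each of its identical linear agents has a bounded input of its own. The graph is directed and strongly connected, and the inputs are mildly regular and have long-run correlations. A common constant coupling gain selects a weighted average of the inputs. We show that the fully distributed adaptive gain of Lv, Li, Duan and Chen instead selects the signal that minimizes a weighted sum of the 4/3-powers of the root-mean-square distances to the inputs. The states reach exact consensus, and every control converges to this signal in mean square, for all initial conditions and all stabilizable and detectable agents with independent input channels. Reshaping the gain replaces 4/3 by any exponent in $[1,2]$. An exponential gain yields the geometric median whenever it is unique. The gains are unbounded when the inputs differ in mean square. Under uniform correlations, $\sigma$-modification keeps them bounded and recovers a 4/3-mean as the leakage vanishes.

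## I. Introduction

An adaptive consensus protocol lets each agent tune its own coupling gain, so that nobody has to know the graph. On a strongly connected graph, however, the gains also determine how much each agent influences the outcome. An agent that raises its gain yields more readily to its neighbors. When the agents want different things, adaptation therefore changes what they agree on.

### A. Motivations and Related Works

Lv, Li, Duan and Chen [1], building on [2], [3], use a sequential observer design to solve two problems by output feedback. In the first, the graph is strongly connected and no agent has an input of its own. In the second, a leader applies a bounded input and the others follow it. It is natural to combine the two settings. If every agent of the leaderless network has its own input, which input does the network adopt?

For a large common constant gain, the answer is the weighted average given by the theory of blended or emergent dynamics [4]–[6]. The closest work to ours is that of Lee, Trenn and Shim [7]. For scalar nonlinear agents on undirected graphs, they show that node-wise funnel coupling replaces the average by a nonlinear function of the instantaneous vector fields, and they apply this to computing a median. Their coupling has no memory. Other protocols for the median of scalar data appear in [8], [9].

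An integral adaptive gain depends on the whole history of the network. Existing results for such gains under persistent disturbances bound the disagreement [3], [10] or cancel the disturbances by internal models [11]. Where a prescribed collective behavior is needed, the gains have been coordinated through extra communication; see [7, Sec. 1.3]. We know of no earlier characterization of the collective input produced by uncoordinated integral gains.

### B. Our Contributions

We work with identical stabilizable and detectable agents whose input matrix has full column rank, on a fixed strongly connected graph. We first show that arbitrary bounded private inputs do not prevent exact consensus. Neither a discontinuous term nor a known input bound is needed, provided that the gains may grow.

Our main result concerns bounded inputs $f_i$ that have long-run correlations and can be approximated in mean square by Lipschitz signals. Every control then converges in mean square to the minimizer of

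$$\sum_i r_i\|f_i-b\|^p$$

over signals $b$. Here $r$ is the left null vector of the Laplacian and $\|\cdot\|$ is the root-mean-square seminorm. The exponent $p$ depends only on the shape of the gain. It equals $4/3$ for the gain of [1], and every value in $[1,2]$ is attainable. For $p=1$ we assume that the minimizer is unique.

In particular, two groups with different inputs have influence proportional to the *cubes* of their weights under the gain of [1]. Under an exponential gain, a weighted majority with a common input prevails exactly. In contrast to [7], the agents may be underactuated, the graph may be directed, and only outputs are measured.

Finally, we treat the $\sigma$-modified law of [1] for inputs with uniform correlations. We determine the collective input, the gains and the feedback error to leading order in the leakage.

### C. Outline of This Paper

Section II collects three lemmas. Section III proves consensus and identifies the collective input. Section IV deals with bounded gains, Section V gives examples, and Section VI concludes.

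## II. Mathematical Preliminaries

*Notations:* The Euclidean norm is $|\cdot|$. For a locally square integrable signal $b$, put

$$\|b\|_t^2=\frac1t\int_0^t|b|^2d\tau,\qquad \|b\|=\limsup_{t\to\infty}\|b\|_t .$$

We call $b$ *null* if $\|b\|=0$. Convergence in mean square means that the difference is null. For scalar signals, $\operatorname{av}(b)=\limsup_{t\to\infty}t^{-1}\int_0^tb\,d\tau$. A symbol without its agent index denotes the stacked vector. The letter $c$ denotes positive constants that may change from line to line.

The graph has $N\ge2$ nodes, weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. For vectors $b_1,\dots,b_N$ we write $(\mathcal Lb)_i=\sum_ja_{ij}(b_i-b_j)$. The first lemma is a form of an inequality of Mei, Ren and Chen [12].

**Lemma 1.** Let the graph be strongly connected, and let $r$ be the positive vector with $r^T\mathcal L=0$ and $\sum_i r_i=1$. There is $\lambda>0$ such that, for all $b$ and all probability vectors $\pi$,

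$$\mathcal E(b):=2\sum_ir_ib_i^T(\mathcal Lb)_i\ge\lambda\sum_i\Big|b_i-\sum_j\pi_jb_j\Big|^2 .$$

*Proof.* Since $r^T\mathcal L=0$, we have $\mathcal E(b)=\sum_{i,j}r_ia_{ij}|b_i-b_j|^2$. By connectivity this is at least $c\max_{i,j}|b_i-b_j|^2$. ∎

The next lemma is the usual subdifferential criterion for a convex function.

**Lemma 2.** Let $f_1,\dots,f_N$ lie in a Euclidean space with norm $\|\cdot\|$, let $r_i>0$, and let $1\le p\le2$. The minimizers of

$$J(b)=\sum_ir_i\|f_i-b\|^p \tag{1}$$

lie in the convex hull of the $f_i$. The minimizer is unique if $p>1$ or if the points are not collinear. Given $b$, put

$$I=\{j:f_j=b\},\qquad r_I=\sum_{j\in I}r_j,\qquad R(b)=\sum_{j\notin I}r_j\|f_j-b\|^{p-2}(f_j-b).$$

For $p>1$, $b$ is a minimizer if and only if $R(b)=0$. For $p=1$, it is a minimizer if and only if $\|R(b)\|\le r_I$.

The minimizer is called the *$p$-mean*, or the *geometric median* when $p=1$.

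A *gain function of exponent $p$* is a continuously differentiable, nondecreasing, unbounded and log-concave function $g:(0,\infty)\to(0,\infty)$ such that

$$\lim_{d\to\infty}\frac{g'(d)H(d)}{g(d)^3}=1-\frac p2,\qquad H(d):=\int_0^dg(\tau)^2d\tau .$$

Direct computation gives the following examples.

| $g(d)$ | $\ln(1+d)$ | $d$ | $d^\theta,\ \theta>0$ | $e^d$ |
|---|---|---|---|---|
| $p$ | $2$ | $4/3$ | $1+1/(2\theta+1)$ | $1$ |

**Lemma 3.** Let $g$ be a gain function of exponent $p$, and let $\psi=g\circ H^{-1}$. Then $0\le t\psi'(t)/\psi(t)\le1/2$, so $\psi(t)^2/t$ is nonincreasing. Moreover, $1\le p\le2$, and $\psi(\eta t)/\psi(t)\to\eta^{1-p/2}$ as $t\to\infty$, uniformly for $\eta$ in compact subsets of $(0,\infty)$.

*Proof.* At $t=H(d)$ we have $t\psi'/\psi=g'H/g^3$. Since $g'/g$ is nonincreasing,

$$\frac{g'(d)}{g(d)}H(d)\le\int_0^dg'g\,d\tau\le \frac{g(d)^2}{2}.$$

This proves the bounds. The limit follows by integrating $\psi'/\psi$ from $t$ to $\eta t$. ∎

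## III. Adaptive Output Feedback Protocols for Agents with Private Inputs

The agents obey

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N. \tag{2}$$

Agent $i$ has a private input $f_i(t)$, which it would apply if it were alone.

**Assumption 1.** The graph is strongly connected, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $B$ has full column rank. Each $f_i$ is bounded and measurable.

As in [1, Theorem 2], choose $F$ with $A+FC$ Hurwitz, choose $P>0$ with $AP+PA^T-2BB^T<0$, and set $K=-B^TP^{-1}$. Let $g$ be a gain function of exponent $p$. The protocol is

$$\begin{aligned}
\dot v_i&=Av_i+Bu_i+F(Cv_i-y_i),\\
\dot w_i&=Aw_i+B(u_i-\nu_i)+F(Cv_i-y_i),\\
u_i&=Kw_i+\nu_i,\qquad \nu_i=f_i+g(d_i+\rho_i)K\xi_i,\\
\dot d_i&=|K\xi_i|^2,\qquad d_i(0)>0,
\end{aligned} \tag{3}$$

where $z_i=v_i-w_i$, $\xi_i=(\mathcal Lz)_i$ and $\rho_i=\xi_i^TP^{-1}\xi_i$. Only $z_i$ is transmitted.

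For $g(d)=d$ and $f_i=0$, the two observers and the adaptive law are those of [1, Theorem 2]. We have added the feedforward term $\nu_i$ to $u_i$ so that $x_i$ follows $z_i$ under persistent inputs. This addition does not affect the dynamics of $(z,d)$.

Both $A+FC$ and $A+BK$ are Hurwitz, so $v_i-x_i$ and $w_i$ decay exponentially. Hence so do $x_i-z_i$ and $u_i-\nu_i$. Furthermore, $\dot z_i=Az_i+B\nu_i$. Define

$$s_i=-K\xi_i,\qquad \gamma_i=g(d_i+\rho_i),\qquad q_i=\gamma_is_i,\qquad \bar\nu=\sum_ir_i\nu_i .$$

The closed loop then satisfies

$$\dot\xi_i=A\xi_i+B(\mathcal L\nu)_i,\qquad \nu_i=f_i-q_i,\qquad \dot d_i=|s_i|^2,\qquad \sum_ir_is_i=0. \tag{4}$$

The state feedback law $u_i=\nu_i$ with $z_i=x_i$ also gives (4), so all results below apply to it. In that case $f_i$ may be a matched disturbance unknown to the agent.

### A. Consensus of States and of Controls

**Assumption 2.** For every $\eta>0$ there is a bounded Lipschitz signal $\tilde f$ with $\|f-\tilde f\|<\eta$.

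**Theorem 1.** Under Assumption 1, every solution of (2), (3) exists on $[0,\infty)$ and satisfies

$$x_i(t)-x_j(t)\to0,\qquad \sup_t\int_t^{t+1}|u_i|^2d\tau<\infty .$$

If Assumption 2 also holds, then $u_i-\bar\nu$ is null for every $i$.

*Proof.* By the choice of $P$, there is $\mu>0$ with

$$\dot\rho_i\le-\mu\rho_i+2|s_i|^2+2s_i^T(\mathcal L\nu)_i. \tag{5}$$

Adapting the Lyapunov functions of [1]–[3], let

$$V=\sum_ir_i\int_{d_i}^{d_i+\rho_i}g(\tau)\,d\tau .$$

Then $\sum_i r_ig(d_i)\rho_i\le V\le\sum_i r_i\gamma_i\rho_i$ and $\dot V=\sum_i r_i[\gamma_i\dot\rho_i+(\gamma_i-g(d_i))\dot d_i]$. Using (5) and $\dot d_i\le|s_i|^2$, we obtain

$$\dot V\le-\mu V+3\sum_i|q_i||s_i|+2\sum_ir_iq_i^T(\mathcal L\nu)_i. \tag{6}$$

Since $\sum_i(r_i/\gamma_i)q_i=0$, Lemma 1 gives $\mathcal E(q)\ge\lambda|q|^2$. The last term of (6) is therefore at most $-\lambda|q|^2+c|q|$.

Choose $d^\circ$ with $g(d^\circ)\ge12/\lambda$. If $d_i\ge d^\circ$, then $3|q_i||s_i|\le\frac\lambda4|q_i|^2$. Otherwise we use $3|q_i||s_i|\le\frac\lambda4|q_i|^2+\frac9\lambda|s_i|^2$. Thus

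$$\dot V\le-\mu V-\frac\lambda2|q|^2+c+\frac9\lambda\sum_{i:\,d_i<d^\circ}|s_i|^2. \tag{7}$$

Because $\dot d_i=|s_i|^2$, the last term has total integral at most $9Nd^\circ/\lambda$. Hence $V$ and $\xi$ are bounded, each $d_i$ grows at most linearly, and the solution is global. Integrating (7) gives $\sup_t\int_t^{t+1}|q|^2d\tau<\infty$, and the same follows for $\nu$ and $u$.

If $d_i\to\infty$, then $\rho_i\le V/(r_ig(d_i))\to0$. If $d_i$ is bounded, then $s_i\in L^2$. In that case the absolute integral over $[t,t+1]$ of the forcing in (5) tends to zero, and again $\rho_i\to0$. So $\xi\to0$, which implies $x_i-x_j\to0$.

For the last assertion, substitute $q=f-\nu$ in the last term of (6):

$$\mathcal E(\nu)\le-\dot V+3|q||s|+2\sum_ir_if_i^T(\mathcal L\nu)_i .$$

Split $f=(f-\tilde f)+\tilde f$ with $\tilde f$ bounded and Lipschitz. In the term containing $\tilde f$, write $(\mathcal L\nu)_i=B^+(\dot\xi_i-A\xi_i)$, where $B^+$ is a left inverse of $B$, and integrate by parts. The boundary terms are bounded. Averaging over time and using Lemma 1 gives

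$$\|\nu_i-\bar\nu\|^2\le c\|q\|\,\|\xi\|+c\|\nu\|\,\|f-\tilde f\|+c_{\tilde f}\|\xi\|, \tag{8}$$

with constants independent of the solution. Here $\|\xi\|=0$, and $\|f-\tilde f\|$ can be made arbitrarily small. ∎

### B. The Collective Input

**Assumption 3.** The limits $\langle f_i,f_j\rangle=\lim_{t\to\infty}t^{-1}\int_0^tf_i^Tf_j\,d\tau$ exist.

Assumptions 2 and 3 hold for constants, for finite sums of bounded periodic signals, and for Bohr almost periodic signals.

Under Assumption 3, the span of $f_1,\dots,f_N$ modulo null signals is a Euclidean space $\mathcal H$ with norm $\|\cdot\|$. Let $f^*$ be a minimizer of (1) in $\mathcal H$, represented by a constant convex combination of the $f_i$. Put $\sigma_i=\|f_i-f^*\|$.

**Theorem 2.** Suppose that Assumptions 1–3 hold. If $p=1$, suppose also that the minimizer of (1) in $\mathcal H$ is unique. Then every solution of (2), (3) satisfies

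$$\|u_i-f^*\|=0,\qquad \lim_{t\to\infty}\frac{H(d_i(t))}{t}=\sigma_i^2,\qquad i=1,\dots,N. \tag{9}$$

Suppose in addition that the $f_i$ are uniformly continuous and that all $\sigma_i>0$. Then we may take

$$f^*(t)=\frac{\sum_jr_j\sigma_j^{p-2}f_j(t)}{\sum_jr_j\sigma_j^{p-2}}, \tag{10}$$

and, as $t\to\infty$,

$$u_i(t)-f^*(t)\to0,\qquad \psi(t)s_i(t)-\sigma_i^{p-2}\big(f_i(t)-f^*(t)\big)\to0. \tag{11}$$

*Proof.* **Step 1: reduction to a weighted average.** Let $M_i=H(d_i)$ and $\hat q_i=g(d_i)s_i=\psi(M_i)s_i$. Then $\dot M_i=|\hat q_i|^2$. Log-concavity gives $1\le\gamma_i/g(d_i)\le e^{c\rho_i}\to1$, so $q_i-\hat q_i$ is null. By Theorem 1, $\hat q_i-(f_i-\bar\nu)$ is null as well. Define

$$\pi_i(t)=\frac{r_i/\psi(M_i(t))}{\sum_jr_j/\psi(M_j(t))},\qquad \chi(t)=\sum_i\pi_i(t)f_i(t).$$

The signal $\chi$ is bounded. The constraint in (4) reads $\sum_i\pi_i\hat q_i=0$, so $\bar\nu-\chi$ is null. Consequently,

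$$\|u_i-\chi\|=0,\qquad \|\hat q_i-(f_i-\chi)\|=0,\qquad \frac{M_i(t)}t=\|f_i-\chi\|_t^2+o(1). \tag{12}$$

To prove (9), it remains to show that $\chi-f^*$ is null.

**Step 2: if $\liminf_{t\to\infty}\|\chi-f_k\|_t=0$, then $f_k$ minimizes $J$.** Put $\delta_j=\|f_j-f_k\|$ and $I=\{j:\delta_j=0\}$, and consider

$$\Psi(t)=\sum_{j\in I}r_j\ln\frac{M_j(t)}t .$$

By (12), $\liminf_{t\to\infty}\Psi(t)=-\infty$. Choose $t_\ell\to\infty$ with $\Psi(t_\ell)=\min_{[1,t_\ell]}\Psi\to-\infty$. Then $\min_{j\in I}M_j(t_\ell)/t_\ell\to0$, and (12) gives $\|\chi-f_k\|_{t_\ell}\to0$.

Fix $h\in(0,1/2)$ and let $T_\ell=[(1-h)t_\ell,t_\ell]$. Uniformly for $\tau\in T_\ell$ we have $\|\chi-f_k\|_\tau\to0$, and hence $M_j(\tau)/\tau\to\delta_j^2$ for every $j$. For $j\notin I$, Lemma 3 gives $\psi(\tau)/\psi(M_j(\tau))\to\delta_j^{p-2}$ uniformly on $T_\ell$. Together with (12) and $\sum_jr_js_j=0$, this yields

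$$\frac1{t_\ell}\int_{T_\ell}\Big|\psi(\tau)\sum_{j\in I}r_js_j+\sum_{j\notin I}r_j\delta_j^{p-2}(f_j-f_k)\Big|^2d\tau\to0 .$$

The second sum represents $R(f_k)$. By Assumption 3 and the Cauchy–Schwarz inequality,

$$\liminf_{\ell\to\infty}\frac1{t_\ell}\int_{T_\ell}\psi(\tau)^2\sum_{j\in I}r_j|s_j|^2d\tau\ge\frac{h\|R(f_k)\|^2}{r_I}. \tag{13}$$

Now fix $\eta\in(0,1)$. For $j\in I$ and large $\ell$, we have $M_j(\tau)\le\eta\tau$ on $T_\ell$. By Lemma 3,

$$\frac{\dot M_j}{M_j}=\frac{\psi(M_j)^2}{M_j}|s_j|^2\ge\frac{\psi(\eta\tau)^2}{\eta\tau}|s_j|^2\ge\big(\eta^{1-p}-o(1)\big)\frac{\psi(\tau)^2}{t_\ell}|s_j|^2. \tag{14}$$

On the other hand, $\Psi(t_\ell)\le\Psi((1-h)t_\ell)$ means that

$$\sum_{j\in I}r_j\int_{T_\ell}\frac{\dot M_j}{M_j}\,d\tau\le r_I\ln\frac1{1-h}.$$

Combine this with (13) and (14), let $\ell\to\infty$, divide by $h$, and let $h\to0$. We obtain

$$\|R(f_k)\|^2\le\eta^{p-1}r_I^2\qquad\text{for every }\eta\in(0,1).$$

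Thus $R(f_k)=0$ if $p>1$, and $\|R(f_k)\|\le r_I$ if $p=1$. Lemma 2 proves the claim.

**Step 3: descent.** Every sequence $t_\ell\to\infty$ has a subsequence along which the Gram matrix of $f_1,\dots,f_N,\chi$, averaged over $[0,t_\ell]$, converges. The limit is the Gram matrix of $f_1,\dots,f_N$ and one further vector $\hat\chi$ in a Euclidean space containing $\mathcal H$. Call $\hat\chi$ a limit point. By Lemma 2, $f^*$ remains the unique minimizer of $J$ in this larger space.

Let $\mathcal J(t)=\sum_ir_i\|f_i-\chi\|_t^p$ and $\Lambda=\limsup_{t\to\infty}\mathcal J(t)$. Suppose that $\Lambda>J(f^*)$. Choose $t_\ell$ with a limit point satisfying $J(\hat\chi)=\Lambda$. Since $\hat\chi$ is not a minimizer, Step 2 shows that the distances $\delta_i:=\|f_i-\hat\chi\|$ are all positive. Put

$$\omega_i=r_i\delta_i^{p-2},\qquad \omega=\sum_i\omega_i,\qquad b=\frac1\omega\sum_i\omega_if_i .$$

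By Lemma 2, $\omega(b-\hat\chi)=R(\hat\chi)\ne0$. Therefore

$$\Delta:=\sum_i\omega_i\big(\delta_i^2-\|f_i-b\|^2\big)=\omega\|b-\hat\chi\|^2>0 .$$

Take $h>0$ small and let $T_\ell=[(1-h)t_\ell,t_\ell]$. Below, the constants in $O(\cdot)$ are independent of $h$ and $\ell$, and $o(1)$ refers to $\ell\to\infty$ with $h$ fixed.

Since $f_i-\chi$ is bounded, (12) gives $M_i(\tau)/t_\ell=\delta_i^2+O(h)+o(1)$ on $T_\ell$. By Lemma 3, $\pi_i(\tau)=\omega_i/\omega+O(h)+o(1)$. Hence $\chi(\tau)=b(\tau)+O(h)+o(1)$ uniformly on $T_\ell$, and

$$\frac1{t_\ell}\int_{T_\ell}|f_i-\chi|^2d\tau=h\|f_i-b\|^2+O(h^2)+o(1).$$

Removing $T_\ell$ from $[0,t_\ell]$ leaves

$$\|f_i-\chi\|^2_{(1-h)t_\ell}=\delta_i^2+h\big(\delta_i^2-\|f_i-b\|^2\big)+O(h^2)+o(1).$$

Raising this to the power $p/2$ and summing with weights $r_i$, we find

$$\mathcal J((1-h)t_\ell)=\Lambda+\frac p2h\Delta+O(h^2)+o(1).$$

For small $h$ this contradicts the definition of $\Lambda$. So $\Lambda\le J(f^*)$, and every limit point equals $f^*$. Thus $\chi-f^*$ is null, and (9) follows from (12).

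**Step 4: pointwise convergence.** Under the additional hypotheses, $R(f^*)=0$, which justifies (10). By (9) and Lemma 3, $\gamma_i(t)/\psi(t)\to\theta_i:=\sigma_i^{2-p}$.

The signals $Y_i=(f_i-f^*)/\theta_i$ are bounded and uniformly continuous, and $\sum_i r_iY_i\equiv0$. Given $\eta\in(0,1)$, a short moving average of $Y$ gives a Lipschitz signal $\tilde Y$ with $\sup_t|\tilde Y-Y|\le\eta$ and $\sum_i r_i\tilde Y_i\equiv0$. Let $E_i=\theta_i(\psi(t)s_i-\tilde Y_i)$. Then $\sum_i(r_i/\theta_i)E_i=0$ and

$$\nu_i=f^*-E_i+O(\eta)+o(1)(1+|E|).$$

Put $Q=B^TP^{-1}B>0$, so that $\dot s_i=-KA\xi_i+Q(\mathcal L\nu)_i$. Since $\xi\to0$, $\psi\to\infty$ and $\psi'/\psi\le1/(2t)$,

$$\dot E_i=\psi(t)\big[-\theta_iQ(\mathcal LE)_i+O(\eta)+o(1)(1+|E|)\big].$$

Let $U=\sum_i(r_i/\theta_i)E_i^TQ^{-1}E_i$. Lemma 1 gives $\mathcal E(E)\ge\lambda|E|^2$. Hence, for large $t$,

$$\dot U\le\psi(t)(-c_1U+c_2\eta^2),$$

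with $c_1,c_2>0$ independent of $\eta$. It follows that $\limsup_{t\to\infty}|E|\le c\eta$. Letting $\eta\to0$ proves (11). ∎

**Corollary 1.** Suppose that Assumptions 1–3 hold and that agents of total $r$-weight $\varpi\in(0,1)$ share the input $f_a$.

1. If $g(d)=d$ and all other agents share the input $f_b$, then every $u_i$ converges in mean square to
$$\frac{\varpi^3f_a+(1-\varpi)^3f_b}{\varpi^3+(1-\varpi)^3}.$$
2. If $g(d)=e^d$ and $\varpi>1/2$, then every $u_i$ converges in mean square to $f_a$.

*Proof.* In the first case, $f^*$ lies on the segment between $f_a$ and $f_b$ and satisfies $\varpi\|f_a-f^*\|^{1/3}=(1-\varpi)\|f_b-f^*\|^{1/3}$. In the second, the triangle inequality gives $J(b)-J(f_a)\ge(2\varpi-1)\|b-f_a\|$, so $f_a$ is the unique minimizer. ∎

**Remark 1.** For the gain of [1], (9) reads $d_i(t)^3/(3t)\to\sigma_i^2$. Each agent's gain thus measures how far its input is from the collective one. Neither this limit nor $f^*$ depends on $(A,B,C)$, on $P$ or on the initial state. The graph enters only through $r$.

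**Remark 2.** The map $\hat\chi\mapsto b$ in Step 3 is Weiszfeld's iteration [13], extended to exponent $p$, and its descent property is classical. Kuhn [14] observed that this iteration can stop at a data point that is not optimal. Step 2 shows that the network cannot be trapped in this way.

## IV. Adaptive Protocols with Bounded Gains

By (9), $d_i\to\infty$ whenever $\sigma_i>0$. We now take $g(d)=d$ and replace the last line of (3) by the $\sigma$-modification [15] used in [1, Sec. IV-B]:

$$\dot d_i=-\varphi_i(d_i-1)+|K\xi_i|^2,\qquad d_i(0)\ge1. \tag{15}$$

Write $\varphi_i=(\epsilon k_i)^3$, with $k_i>0$ fixed and $0<\epsilon\le1$. In this section, $f^*$ is the minimizer in $\mathcal H$ of $\sum_i r_ik_i\|f_i-b\|^{4/3}$, and $\sigma_i=\|f_i-f^*\|$.

**Theorem 3.** Suppose that Assumptions 1–3 hold, and that $T^{-1}\int_t^{t+T}f_i^Tf_j\,d\tau\to\langle f_i,f_j\rangle$ as $T\to\infty$, uniformly in $t\ge0$. Under (15), every solution is global, and $\xi$ and $d$ are bounded. As $\epsilon\to0$, uniformly over all initial conditions,

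$$\|u_i-f^*\|\to0,\qquad \big\|\varphi_i^{1/3}d_i-\sigma_i^{2/3}\big\|\to0,\qquad \varphi_i^{-1/3}\|K\xi_i\|\to\sigma_i^{1/3}.$$

*Proof.* All constants below are independent of $\epsilon$ and of the initial state. All $o(\cdot)$ terms refer to $\epsilon\to0$ and are uniform in the initial state.

We have $d_i\ge1$ and $\dot d_i\le|s_i|^2$, so (5)–(7) remain valid. Since $V\ge\frac12\sum_i r_i\rho_i^2$ and $|s_i|^2\le c\rho_i$, the last term of (7) is at most $\frac\mu2V+c$. Thus $\xi$ and $d$ are bounded, the solution is global, and

$$\limsup_{t\to\infty}V\le c,\qquad \limsup_{t\to\infty}\int_t^{t+1}|q|^2d\tau\le c .$$

Next, $\frac{d}{dt}(d_i-1)^3\le-3\varphi_i(d_i-1)^3+3|q_i|^2$. This inequality and the time average of (15) give

$$\limsup_{t\to\infty}d_i\le \frac c\epsilon,\qquad \|s_i\|^2=\varphi_i\operatorname{av}(d_i-1)\le c\epsilon^2,\qquad \operatorname{av}|\dot d_i|\le c\epsilon^2. \tag{16}$$

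Averaging (5) yields $\|\xi\|^2\le c\epsilon$. Inequality (8) still holds, so $\|\nu_i-\bar\nu\|=o(1)$. Also $\|\rho_is_i\|\le c\epsilon$. Therefore

$$d_is_i=f_i-\bar\nu+e_i,\qquad \|e_i\|=o(1). \tag{17}$$

Define $d_i^*=\sigma_i^{2/3}/(\epsilon k_i)$ and $\tilde d_i=d_i-d_i^*$. Let $s_i^*=(f_i-f^*)/d_i^*$ if $\sigma_i>0$, and $s_i^*=0$ otherwise. Then $|s_i^*|\le c\epsilon$, and $d_i^*s_i^*-(f_i-f^*)$ is null. By Lemma 2, $\sum_i r_is_i^*$ is null too.

Up to a null signal, $d_is_i-d_i^*s_i^*$ equals $f^*-\bar\nu+e_i$. The term $f^*-\bar\nu$ is common to all agents, so it contributes nothing to the following average. By (16) and (17),

$$\operatorname{av}\sum_ir_i(s_i-s_i^*)^T(d_is_i-d_i^*s_i^*)\le o(\epsilon). \tag{18}$$

We use the identity

$$(s_i-s_i^*)^T(d_is_i-d_i^*s_i^*)=\frac{d_i+d_i^*}2|s_i-s_i^*|^2+\frac{\tilde d_i}2\big(|s_i|^2-|s_i^*|^2\big). \tag{19}$$

Write $|s_i^*|^2=\varphi_id_i^*+\epsilon^2\beta_i(t)$. The function $\beta_i$ is bounded, is independent of $\epsilon$, and has mean zero uniformly in the starting time. By (15), the last term of (19) equals

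$$\frac{\varphi_i}2\tilde d_i^{\,2}+\frac14\frac{d}{dt}\tilde d_i^{\,2}-\frac{\varphi_i}2\tilde d_i-\frac{\epsilon^2}2\beta_i\tilde d_i. \tag{20}$$

The second term of (20) averages to zero, and the third is eventually $O(\epsilon^2)$. For the fourth, write $\beta_i=\bar\beta_i+\dot\kappa_i$, where

$$\bar\beta_i(t)=\epsilon\int_0^{1/\epsilon}\beta_i(t+\tau)\,d\tau,\qquad \kappa_i(t)=-\int_0^{1/\epsilon}(1-\epsilon\tau)\beta_i(t+\tau)\,d\tau .$$

Here $\sup_t|\bar\beta_i|=o(1)$ and $|\kappa_i|\le c/\epsilon$. Integrating by parts and using (16), the long-run average of the fourth term is at most $c\epsilon\sup_t|\bar\beta_i|+c\epsilon^3=o(\epsilon)$ in absolute value.

The remaining terms in (19) and (20) are nonnegative, so (18) gives

$$\operatorname{av}\big(d_i|s_i-s_i^*|^2\big)=o(\epsilon),\qquad \|\tilde d_i\|=o(1/\epsilon).$$

The latter estimate is the second assertion of the theorem. Inserting it into the equality in (16) gives the third. Finally, by (16),

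$$\|d_is_i-d_i^*s_i^*\|\le\|d_i(s_i-s_i^*)\|+\|\tilde d_is_i^*\|=o(1).$$

By (17), $\|\bar\nu-f^*\|=o(1)$, and the first assertion follows. ∎

**Remark 3.** The leakage rates affect the collective input even as they tend to zero. The weight of agent $i$ in the limiting problem is proportional to $r_i\varphi_i^{1/3}$. Equal rates reproduce the 4/3-mean of Theorem 2.

## V. Examples

The following limits are computed in closed form from Theorem 2.

*Example 1:* Six double integrators with position outputs form a directed ring with unit weights, so $r_i=1/6$. Agent 1 wants unit acceleration and the others want none. A common constant gain gives mean acceleration $1/6$, and the gain function $\ln(1+d)$ gives $u_i(t)\to1/6$.

The gain of [1] gives $u_i(t)\to1/126$, with $d_1(t)/d_j(t)\to25$ for $j\ne1$. Under $g(d)=e^d$, every $u_i$ is null.

*Example 2:* Three single-input agents satisfying Assumption 1 form a directed ring with unit weights. Let $f_1=\sin t$, $f_2=\cos t$, $f_3=0$ and $g(d)=e^d$. In $\mathcal H$ the inputs are the vertices of a right isosceles triangle, and $f^*$ is its Fermat point. Hence

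$$u_i(t)-\frac{3-\sqrt3}{6}(\sin t+\cos t)\to0 .$$

The pointwise median of these inputs is nonsmooth and contains higher harmonics. The adaptive network takes the median of the signals as a whole, and its collective input is a pure sinusoid.

## VI. Conclusion

Under Assumptions 1–3, node-wise adaptive gains make a network follow a $p$-mean of its agents' inputs, provided that this mean is unique. The gain of [1] gives $p=4/3$, a logarithmic gain gives the weighted average, and an exponential gain gives the geometric median.

We have not obtained a rate for the convergence of $u_i$ to $f^*$. The collective input also remains to be identified for state-dependent inputs, and for the other leaderless protocol of [1], whose coupling acts through $FC$.
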